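# The Resolution Limit of Classical Radar on Convex Regions via the Monge–Ampère Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the exact exponential rate at which a radar ambiguity function can be concentrated on a large convex region of any given shape. Let $\Omega$ be a convex body in the time-frequency plane. As $R\to\infty$, the least fraction of energy that a pulse and a receive filter can leave outside $R\Omega$ is $\exp(-(2\pi D+o(1))R^2)$. Here $D$ is the depth of the convex solution of $\det\nabla^2w=1$ that is constant on $\partial\Omega$. A matched filter attains this rate when $\Omega=-\Omega$. Inside $R\Omega$, the energy of every rate-optimal family is distributed, on the logarithmic scale, according to $w$. Among convex shapes of equal area, ellipses have the strictly worst rate. The main step is an existence theorem for pulses whose fractional Fourier transforms all decay according to a prescribed profile, provided that the profile obeys a differential inequality.

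**Index Terms**—Radar, ambiguity function, uncertainty principle, waveform design, Monge–Ampère equation, Carleman estimate.

## I. Introduction

A correlation receiver sees each target through the ambiguity function of its pulse. The problem of shaping this function goes back to Woodward [2]. Herman and Strohmer [1] compare their compressed sensing radar with the classical limit, which they take from the radar uncertainty principle: a region holding all but a fraction $\varepsilon$ of the ambiguity energy has area at least $1-\varepsilon$. That estimate stays bounded as $\varepsilon\to0$ and ignores the shape of the region. It also gives no indication of what to transmit.

This paper finds the true limit for every convex shape, to leading order as $\varepsilon\to0$. The answer has three features. (1) It is governed by the Monge–Ampère equation, rather than by area alone. (2) Gaussian filters are exponentially suboptimal unless the region is an ellipse. (3) The limit is approached by pulses that solve a linear weighted least-squares problem.

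Notation and earlier results are collected below, and Section II reviews the Monge–Ampère equation. The theorems are stated in Section III and interpreted in Section IV. All proofs are in Appendix A.

### A. Notation and Tools from Time-Frequency Analysis

The pulse $f$ and the receive filter $g$ are unit vectors in $L^2(\mathbb R)$. Their *cross-ambiguity function* is

$$\mathcal A_{fg}(\tau,\omega)=\int_{\mathbb R} f(x+\tau/2)\,\overline{g(x-\tau/2)}\,e^{-2\pi i\omega x}\,dx .$$

The function $W=|\mathcal A_{fg}|^2$ is a probability density in $z=(\tau,\omega)$. The *leakage* from a set $U$ is

$$\varepsilon_{fg}(U)=\int_{\mathbb R^2\setminus U}W(z)\,dz .$$

Let $\phi_n$ be the orthonormal Hermite functions, with $\phi_0(x)=2^{1/4}e^{-\pi x^2}$. The *fractional Fourier transform* of $f=\sum c_n\phi_n$ is $f_\theta=\sum e^{-in\theta}c_n\phi_n$, where $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Put $\mathbf n_\theta=(\cos\theta,\sin\theta)$. We use two standard consequences of symplectic covariance [3, Ch. 9].

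**Property 1.** If $T$ is an affine map of determinant one, then $W\circ T=|\mathcal A_{f'g'}|^2$ for some unit vectors $f',g'$. If $T$ is linear and $f=g$, one can take $f'=g'$.

**Property 2.** If $z$ has density $W$, then $z\cdot\mathbf n_\theta$ has the law of $X-X'$, where $X,X'$ are independent with densities $|f_\theta|^2,|g_\theta|^2$.

Lieb's inequality [4] improves the bound $|U|\ge1-\varepsilon$, but only by a bounded factor [3, Thm. 3.3.3]. For a Gaussian filter $g$, Nicola and Tilli [5] proved the sharp estimate

$$\varepsilon_{fg}(U)\ge e^{-|U|}. \tag{1}$$

For $f=g$, optimal pulses exist on every set of finite positive measure [6]. Nicola [7] recently treated this case on centered discs. He also showed, by perturbing both the Gaussian and the disc, that (1) can fail for $f=g$ once the area exceeds 6. Necessary conditions for a Wigner function to decay with a convex exponent appear in [8]. None of these results gives the optimal rate for a general convex shape.

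## II. The Monge–Ampère Equation

A *convex body* is a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior. Its support function is $h_\Omega(\eta)=\max_{z\in\Omega}\eta\cdot z$. There is a unique continuous convex function $w$ on $\Omega$ that is smooth in the interior and satisfies [11], [12]

$$\det\nabla^2w=1,\qquad \min w=0,\qquad w\text{ is constant on }\partial\Omega. \tag{2}$$

We call the boundary value the *depth* $D(\Omega)$. It is invariant under affine maps of determinant one, and $D(R\Omega)=R^2D(\Omega)$. On a centered disc $w=|z|^2/2$, so ellipses have $2\pi D=|\Omega|$.

We need the equation in terms of level sets. Let $u$ be smooth, with positive definite Hessian and minimum zero. For $t>0$, let $k(t,\theta)$ be the support function of $\{u\le t\}$ in the direction $\mathbf n_\theta$, assuming that this set is compact in the interior of the domain. The level curve is parametrized by $z=k\,\mathbf n_\theta+k_\theta\,\mathbf n_{\theta+\pi/2}$. Its radius of curvature is $r=k+k_{\theta\theta}$, and $\nabla u=\mathbf n_\theta/k_t$ there.

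As functions of $(t,\theta)$, the maps $z$ and $\nabla u$ have Jacobians $rk_t$ and $-k_{tt}/k_t^3$. Therefore

$$k_{tt}=-r\,k_t^4\,\det\nabla^2u. \tag{3}$$

For any function $p(t,\theta)$ with $p_t>0$, define

$$\mathcal M[p]=p+p_{\theta\theta}+p_{tt}/p_t^4 .$$

Then (3) says that $\mathcal M[k]=r\,(1-\det\nabla^2u)$. Note that $\mathcal M[p]$ also makes sense when $p$ does not come from a convex function. The construction below depends on this extra freedom.

## III. Waveform Design via the Monge–Ampère Equation

### A. Problem Formulation

We seek the least leakage with a free filter and with a matched filter:

$$\varepsilon(\Omega)=\inf_{f,g}\varepsilon_{fg}(\Omega),\qquad \varepsilon_{\rm m}(\Omega)=\inf_f\varepsilon_{ff}(\Omega).$$

By Property 2, leakage across a supporting line is determined by the tails of $f_\theta$ and $g_\theta$. The difficulty is to control these tails in all directions at once.

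### B. The Probing Pulse

A smooth function $p:(0,\infty)\times\mathbb T\to(0,\infty)$ is an *admissible profile* if

1. $p_t>0$ and $\mathcal M[p]>0$ everywhere;
2. $p=\sqrt{2t/a}$ for small $t$, with a constant $0<a<1$;
3. $p$ is an affine function of $t$ alone for large $t$.

Its *decay exponent* is the inverse function $I(s,\theta)$, defined by $I(p(t,\theta),\theta)=t$. Conditions 2 and 3 only normalize the two ends. For $I=as^2/2$, condition 1 reads $a<1$, which is the threshold in Hardy's uncertainty principle. The following theorem is thus a nonlinear converse to that principle.

**Theorem 1.** *Let $p$ be an admissible profile. There is a constant $C$ such that, for all large $R$, some finite Hermite sum $f$ with $\|f\|_2=1$ satisfies*

$$\int_{\mathbb T}\int_0^\infty e^{4\pi R^2I(x/R,\theta)}\,|f_\theta(x)|^2\,dx\,d\theta\le C. \tag{4}$$

*If $p$ is $\pi$-periodic in $\theta$, then $f$ can be chosen even.*

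The proof follows the duality scheme of Hörmander's $L^2$ method [9], with the Schrödinger operator in place of $\bar\partial$. Escauriaza, Kenig, Ponce and Vega [10] used weighted commutator identities for Schrödinger operators to prove uncertainty principles. Here such an identity is applied with the reciprocal weight and yields existence.

### C. Concentration on Convex Regions: Theory

Our main result identifies the optimal rate.

**Theorem 2.** *Let $\Omega$ be a convex body of depth $D$.*

*(a) There is an absolute constant $c>0$ such that all unit vectors $f,g$ satisfy*

$$\varepsilon_{fg}(\Omega)\ge c\,(2+D)^{-10}e^{-2\pi D}.$$

*(b) The exponent is sharp for every shape:*

$$\lim_{R\to\infty}R^{-2}\log\frac1{\varepsilon(R\Omega)}=2\pi D .$$

*(c) If the origin is interior to $\Omega$, then*

$$\lim_{R\to\infty}R^{-2}\log\frac1{\varepsilon_{\rm m}(R\Omega)}=2\pi D(\Omega\cap(-\Omega)).$$

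The solution $w$ of (2) also describes the optimal ambiguity surfaces.

**Theorem 3.** *Let $\Omega$ be a convex body of depth $D$. Suppose that unit vectors $f_R,g_R$ satisfy $\varepsilon_{f_Rg_R}(R\Omega)=e^{-2\pi R^2(D+o(1))}$ as $R\to\infty$. Then for every nonempty open set $O\subset\Omega$,*

$$\int_{RO}|\mathcal A_{f_Rg_R}|^2\,dz=\exp\Big(-2\pi R^2\big(\inf_Ow+o(1)\big)\Big).$$

Finally, we compare shapes of equal area through the ratio $\kappa(\Omega)=2\pi D(\Omega)/|\Omega|$.

**Theorem 4.** *Every convex body has $\kappa(\Omega)\ge1$, with equality only for ellipses. Hence, if $\Omega$ is not an ellipse, then*

$$\varepsilon(R\Omega)=e^{-(\kappa(\Omega)+o(1))|R\Omega|}\quad\text{with }\kappa(\Omega)>1 .$$

For a fixed Gaussian filter, the best regions are ellipses [5]. Once the filter is optimized too, they become asymptotically the worst convex regions. The inequality $\kappa\ge1$ is in the spirit of the affine isoperimetric estimates of Brandolini, Nitsch and Trombetti [13].

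### D. Concentration on Convex Regions: Examples

Two explicit solutions of (2) are known, up to normalization, as the surface tensions of domino and lozenge tilings [15], [16].

On the square $[-\pi/2,\pi/2]^2$,

$$w(x,y)=\int_0^x\operatorname{arsinh}(\tan t)\,dt+\int_0^y\operatorname{arsinh}(\tan t\,\cos x)\,dt .$$

Its boundary value is $2G$, where $G$ is Catalan's constant. Parallelograms therefore have $\kappa=4G/\pi\approx1.166$.

On the triangle $x,y\ge0$, $x+y\le\pi$,

$$w(x,y)=3\Lambda(\pi/3)-\Lambda(x)-\Lambda(y)-\Lambda(\pi-x-y),$$

where $\Lambda(x)=-\int_0^x\log(2\sin t)\,dt$. Triangles therefore have $\kappa=12\Lambda(\pi/3)/\pi\approx1.292$.

## IV. Radar

### A. Leakage and Clutter

A unit reflector at $z_0$ produces output power $W(z-z_0)$ in the filter tuned to $z$. In uniform uncorrelated clutter these powers add. Thus $\varepsilon_{fg}(U)$ is the share of clutter power that arrives from offsets outside the resolution cell $U$.

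### B. Comparison of Resolution Limits

Fix a convex cell shape $\Omega$. By Theorem 2, the least area at which the leakage can be held below $\varepsilon$ is

$$\frac{1+o(1)}{\kappa(\Omega)}\,\log\frac1\varepsilon\qquad(\varepsilon\to0). \tag{5}$$

By (1), a Gaussian filter needs area at least $\log(1/\varepsilon)$. The optimal designs asymptotically save about 14% of that area on a rectangle and about 23% on a triangle.

No restriction on duration or bandwidth was imposed, so increasing them cannot improve (5). By contrast, the grid cell of the compressed sensing radar in [1] shrinks as the time-bandwidth product grows. That gain assumes a sparse scene on a grid, whereas (5) concerns correlation receivers and makes no sparsity assumption.

## V. Discussion

The lower bound and the construction meet because of a reflection. Equation (2) prescribes the decay of the pulse only over the first half of the required dynamic range. Over the second half, the tail must be small enough that its overlap with the main lobe causes no extra leakage. The slowest such tail is the mirror image of the first half. This mirror image satisfies $\mathcal M\ge0$ because the boundary of the region has nonnegative curvature; see (16).

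The results are limited to convex regions in the plane. We give no rate for the $o(1)$ term in the construction, and we impose no constant-envelope constraint. We do not determine the optimal exponent for nonconvex cells.

## Appendix A. Proof of the Theorems

Besides the solvability of (2), we use the following known results.

**Proposition 1** (analytic Blaschke–Santaló inequality [14]). *Let $\varphi>0$ be smooth on $\mathbb T$, with $\int\varphi^{-3}\mathbf n_\theta\,d\theta=0$. Then*

$$\int\varphi^{-2}\,d\theta\int(\varphi^2-\varphi_\theta^2)\,d\theta\le4\pi^2 .$$

*Equality holds only if $\varphi$ is the support function of a centered ellipse.*

**Proposition 2** (Gärtner–Ellis [17, Thm. 2.3.6]). *Let $\mu_R$ be probability measures on $\mathbb R^2$, and let $N_R\to\infty$. Suppose that $N_R^{-1}\log\int e^{N_R\eta\cdot z}d\mu_R$ converges for every $\eta$ to a finite limit, whose Legendre transform is $J$. Then for closed sets $F$,*

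$$\limsup N_R^{-1}\log\mu_R(F)\le-\inf_FJ .$$

*Moreover, $\liminf N_R^{-1}\log\mu_R(O)\ge-J(z)$ whenever $O$ is open, $z\in O$, and some supporting plane touches the graph of $J$ only at $z$.*

### A. Theorem 1

Put $\hbar=1/(2\pi R^2)$ and $s=x/R$. Norms and inner products are those of $L^2((0,\infty)\times\mathbb T)$. Constants depend only on $p$, and $\hbar$ is small. Define

$$\Xi=-i\hbar\partial_s,\qquad P=-i\hbar\partial_\theta+\tfrac12(\Xi^2+s^2-\hbar),\qquad E_n=e^{-in\theta}R^{1/2}\phi_n(Rs).$$

Then $PE_n=0$ for $n\ge0$. Choose $\delta>0$ so that $I=as^2/2$ for $s\le\delta$. For large $s$ we have $I=bs+\text{const}$ with $b>0$.

**Step 1: duality.** It suffices to show that $e^{I/\hbar}E_0$ lies within a bounded distance of the span of $\{e^{I/\hbar}E_n\}_{n\ge1}$. Indeed, this gives a finite sum $f=\phi_0+\sum_{n\ge1}c_n\phi_n$ satisfying (4). Since $\|f\|_2\ge1$, normalization preserves (4). If $p$ is $\pi$-periodic, first replace $f$ by its even part $(f+f_\pi)/2$. This keeps the coefficient of $\phi_0$ and does not increase the weighted norm.

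By Hilbert space duality, we must prove that

$$|\langle F,E_0\rangle|\le C\|e^{-I/\hbar}F\|\qquad\text{whenever }\langle F,E_n\rangle=0\text{ for all }n\ge1. \tag{6}$$

For fixed $\hbar$, the norm on the right is equivalent to $\|e^{-bs/\hbar}F\|$. Each constraint involves a single Fourier mode in $\theta$. By density, we may therefore assume that $F=\sum_{n\in\mathbb Z}e^{-in\theta}F_n(s)$ is a finite sum with $F_n\in C_c^\infty(0,\infty)$.

**Step 2: solving $Pv=F$.** For each mode present in $F$, we solve

$$\tfrac12\big(-\hbar^2v_n''+(s^2-(2n+1)\hbar)v_n\big)=F_n .$$

For $n\ge1$, take $v_n(0)=v_n'(0)=0$. Beyond the support of $F_n$, the Wronskian of $v_n$ and $\phi_n(Rs)$ is a multiple of $\langle F,E_n\rangle$, which is zero. So $v_n$ is a multiple of $\phi_n(Rs)$ there.

For $n\le0$, the homogeneous equation has a positive solution with Gaussian decay. In the variable $y=s/\sqrt\hbar$, it is $e^{-y^2/2}$ if $n=0$, and

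$$e^{-y^2/2}\int_0^\infty u^{-n-1}e^{-u^2-2uy}\,du\qquad\text{if }n<0 .$$

Take the solution of the inhomogeneous equation that vanishes for large $s$. Subtract a multiple of the positive solution to obtain $v_n(0)=0$.

Set $v=\sum e^{-in\theta}v_n$, $V=e^{-I/\hbar}v$ and $P_I=e^{-I/\hbar}Pe^{I/\hbar}$. Then $P_IV=e^{-I/\hbar}F$. The function $V$ is smooth and decays rapidly with all its derivatives, which justifies the integrations by parts below.

Let $\chi(s)$ be a smooth cutoff equal to $1$ for $s\le\delta/2$ and to $0$ for $s\ge\delta$. Put $V_1=\chi V$, $V_2=(1-\chi)V$, and

$$N(V)=\|\min(s,1)V\|+\|\Xi V\| .$$

The next two steps show that

$$\sqrt\hbar\,N(V_j)\le C\|P_IV_j\|,\qquad j=1,2. \tag{7}$$

**Step 3: the estimate for $V_2$.** Write $P_I=Q-iS$, with the formally symmetric operators

$$Q=-i\hbar\partial_\theta+\tfrac12(\Xi^2+s^2-I_s^2-\hbar),\qquad S=I_\theta+\tfrac12(I_s\Xi+\Xi I_s).$$

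Since $V_2$ vanishes near $s=0$,

$$\|P_IV_2\|^2=\|QV_2\|^2+\|SV_2\|^2+\hbar\langle KV_2,V_2\rangle . \tag{8}$$

Here $K=\frac i\hbar[S,Q]$, and direct computation gives

$$K=sI_s-I_s^2I_{ss}-I_{\theta\theta}-(I_{s\theta}\Xi+\Xi I_{s\theta})-\Xi I_{ss}\Xi+\tfrac{\hbar^2}4I_{ssss}.$$

On $s\ge\delta/2$, all derivatives of $I$ of positive order are bounded, and $I_s$ is bounded below by a positive constant. Since $p_\theta=-I_\theta/I_s$, the definition of $S$ yields

$$\Xi V_2=p_\theta V_2+B,\qquad\|B\|\le C(\|SV_2\|+\hbar\|V_2\|). \tag{9}$$

Substituting (9) into the quadratic form of $K$, we obtain

$$\langle KV_2,V_2\rangle\ge\int k_0|V_2|^2-C\big(\|B\|\|V_2\|+\|B\|^2+\hbar^2\|V_2\|^2\big),$$

where

$$k_0=sI_s-I_s^2I_{ss}-(I_{\theta\theta}+2I_{s\theta}p_\theta+I_{ss}p_\theta^2).$$

Differentiating $I(p(t,\theta),\theta)=t$ twice in $\theta$ shows that the last parenthesis equals $-I_sp_{\theta\theta}$. Differentiating twice in $t$ gives $I_sI_{ss}=-p_{tt}/p_t^4$. Hence

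$$k_0=I_s\,\mathcal M[p].$$

This function is positive and equals $bs$ for large $s$, so it is bounded below by a positive constant on $s\ge\delta/2$. It follows that

$$\langle KV_2,V_2\rangle\ge c\|V_2\|^2-C\|SV_2\|^2 .$$

Now (8) gives $\|P_IV_2\|^2\ge\frac12\|SV_2\|^2+c\hbar\|V_2\|^2$. Together with (9), this proves (7) for $j=2$.

**Step 4: the estimate for $V_1$.** On the support of $V_1$ the weight does not depend on $\theta$, so the Fourier modes decouple. Let $Y(y)$ be the $n$th mode of $V_1$, with $y=s/\sqrt\hbar$. The operator $P_I$ acts on it as $\frac\hbar2L$, where

$$L=\big[-\partial_y^2+(1-a^2)y^2-\mu\big]-a(2y\partial_y+1),\qquad\mu=2n+1 .$$

The function $Y$ has bounded support and $Y(0)=0$. If $n\ge1$, then also $Y'(0)=0$. After rescaling and summing over $n$, (7) follows from

$$\|Y'\|+\|yY\|\le C\|LY\|\quad\text{in }L^2(0,\infty), \tag{10}$$

with $C$ independent of $n$.

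For $n<0$ we have $\mu\le-1$, and (10) follows from

$$\operatorname{Re}\langle LY,Y\rangle=\|Y'\|^2+(1-a^2)\|yY\|^2+|\mu|\,\|Y\|^2 .$$

For $n\ge0$, expand $\|LY\|^2$, discard the square of the bracketed term, and integrate by parts. This gives

$$\|LY\|^2\ge\int_0^\infty\Big[(4a^2y^2-4a)|Y'|^2+\big(4a(1-a^2)y^2-a^2\big)|Y|^2\Big]dy .$$

So it remains to bound $\int_0^{y_0}(|Y|^2+|Y'|^2)\,dy$ by $C\|LY\|^2$, where $y_0$ depends only on $a$.

The function $Z=e^{ay^2/2}Y$ solves $-Z''+(y^2-\mu)Z=e^{ay^2/2}LY$. Since $\mu\ge1$, its energy $\mathcal E=|Z'|^2+\mu|Z|^2$ satisfies

$$\mathcal E'\le C\mathcal E+C|LY|^2\quad\text{on }[0,y_0],$$

uniformly in $\mu$. If $n\ge1$, then $\mathcal E(0)=0$. If $n=0$, integration by parts gives

$$Z'(0)=\int_0^\infty e^{-(1-a)y^2/2}\,LY\,dy,$$

so that $\mathcal E(0)\le C\|LY\|^2$. Gronwall's inequality now proves (10).

**Step 5: conclusion.** The commutator satisfies $\|[P_I,\chi]V\|\le C\hbar N(V)$. Adding the two estimates (7) gives

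$$\sqrt\hbar\,N(V)\le C\|P_IV\|+C\hbar N(V).$$

For small $\hbar$ the last term can be absorbed on the left. Consequently $\|P_IV_1\|\le C\|P_IV\|$.

Finally, $(1-\chi)v$ vanishes near $s=0$ and $PE_0=0$. Therefore

$$\langle F,E_0\rangle=\langle P(\chi v),E_0\rangle=\langle P_IV_1,\,e^{as^2/2\hbar}E_0\rangle .$$

Since $\|e^{as^2/2\hbar}E_0\|^2=\pi(1-a)^{-1/2}$, this proves (6). ∎

### B. Theorem 2(a)

We may assume that $\varepsilon=\varepsilon_{fg}(\Omega)<1$. Define

$$\psi(\eta)=\log\int_\Omega e^{\eta\cdot z}W(z)\,dz .$$

Its Hessian $\Sigma=\nabla^2\psi(\eta)$ is the covariance matrix of the probability measure $d\nu=e^{\eta\cdot z-\psi(\eta)}W\mathbf 1_\Omega\,dz$. We first show that $\nu$ nearly obeys Heisenberg's inequality unless the leakage is large enough to interfere. Constants in this subsection are absolute.

**Lemma 1.** *Let $0<\gamma<1$. If $2\pi\sqrt{\det\Sigma}\le1-\gamma$, then*

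$$e^{\psi(\eta)}\le C\gamma^{-2}(\gamma^{-1}+\eta\cdot\Sigma\eta)^2\,\varepsilon\,e^{h_\Omega(\eta)} .$$

*Proof.* Put $\delta=\varepsilon e^{h_\Omega(\eta)-\psi(\eta)}$. By Property 1, we may rotate so that $\eta=(\lambda,0)$ with $\lambda\ge0$. We may then shear in $\omega$ and translate, so that $\nu$ has mean zero and $\Sigma=\operatorname{diag}(\alpha^2,\beta^2)$. These operations preserve $\delta$, $\det\Sigma$ and $\eta\cdot\Sigma\eta$. Set

$$\sigma^2=(2/\gamma+\lambda^2\alpha^2)^{-1},\qquad s=\sigma\alpha .$$

Then $\sigma^2\le\gamma/2$ and $\lambda s\le1$.

Let $q_\tau(x)=f(x+\tau/2)\overline{g(x-\tau/2)}$ and $\rho(\tau)=\int W\,d\omega=\|q_\tau\|_2^2$. Regrouping the four factors shows that

$$|q_\tau(x+s/2)\,q_\tau(x-s/2)|=|q_{\tau+s}(x)\,q_{\tau-s}(x)| .$$

By Plancherel and Cauchy–Schwarz, for almost every $\tau$,

$$\Big|\int W(\tau,\omega)e^{2\pi is\omega}\,d\omega\Big|\le\sqrt{\rho(\tau+s)\rho(\tau-s)}. \tag{11}$$

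Let $m$ be the density of $\tau$ under $\nu$, and let $\tau_1=\max_\Omega\tau$. On $\tau\le\tau_1+s$, the function $e^{\lambda\tau-\psi(\eta)}\rho$ is the sum of $m$ and a nonnegative function of integral at most $e\delta$. Multiply (11) by $e^{\lambda\tau-\psi(\eta)}$, integrate over $\tau\le\tau_1$, and use $\cos x\ge1-x^2/2$. This gives

$$1-2\pi^2s^2\beta^2-\delta\le b+2\sqrt{e\delta}+e\delta, \tag{12}$$

where $b=\int\sqrt{m_+m_-}\,d\tau$ and $m_\pm(\tau)=m(\tau\pm s)$.

On the other hand, Cauchy–Schwarz gives

$$4s^2=\Big(\int\tau\,(\sqrt{m_-}+\sqrt{m_+})(\sqrt{m_-}-\sqrt{m_+})\,d\tau\Big)^2\le8(\alpha^2+s^2)(1-b).$$

Thus $1-b\ge\frac12\sigma^2(1-\gamma/2)$. The hypothesis gives $2\pi^2s^2\beta^2\le\frac12\sigma^2(1-\gamma)$. Inserting both bounds into (12), we get

$$\gamma\sigma^2/4\le(1+e)\delta+2\sqrt{e\delta}.$$

Hence $\delta\ge c\gamma^2\sigma^4$, as claimed. ∎

Now place the centroid of $\Omega$ at the origin, so that $-\Omega\subset2\Omega$. Let $\gamma=1/(2+D)$, and define on $(1+\gamma)\Omega$

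$$u(z)=\frac{2\pi(1+\gamma)^2}{1-\gamma}\,w\Big(\frac z{1+\gamma}\Big).$$

Its maximum $\ell$ is at most $2\pi D+C$. Its Legendre transform $u^*(\eta)=\max_z(\eta\cdot z-u(z))$ satisfies

$$u^*(0)=0,\qquad u^*\ge(1+\gamma)h_\Omega-\ell .$$

Since $\psi\le\psi(0)+h_\Omega$, the function $\psi-u^*$ attains its maximum at a point $\eta_*$ with $h_\Omega(\eta_*)\le\ell/\gamma$. At this point,

$$\eta_*\cdot\Sigma\eta_*\le4h_\Omega(\eta_*)^2\le C\gamma^{-4}.$$

By maximality and the convexity of $\psi$, the point $z_*=\nabla\psi(\eta_*)$ is a subgradient of $u^*$ at $\eta_*$. It lies in $\Omega$, hence in the interior of $(1+\gamma)\Omega$. Therefore $\eta_*=\nabla u(z_*)$, and $u^*$ is smooth near $\eta_*$. The second derivative test gives

$$\Sigma\preceq\nabla^2u^*(\eta_*)=(\nabla^2u(z_*))^{-1}.$$

So $2\pi\sqrt{\det\Sigma}\le1-\gamma$, and Lemma 1 applies at $\eta_*$. We conclude that

$$\psi(\eta)-u^*(\eta)\le2\pi D+\log(C\gamma^{-10}\varepsilon)\qquad\text{for all }\eta. \tag{13}$$

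At $\eta=0$ this reads $1-\varepsilon\le C\gamma^{-10}e^{2\pi D}\varepsilon$, which proves (a). ∎

### C. Theorem 2(b) and (c)

Part (a), applied to $R\Omega$, bounds the upper limit in (b) by $2\pi D$. For the reverse inequality we build an admissible profile from $w$. By Property 1, assume that $w$ has its minimum at the origin, with Hessian equal to the identity there. Fix $0<d<d'<D$.

**Step 1: the first half of the profile.** Let $\zeta$ be a smooth, compactly supported radial cutoff equal to $1$ near the origin. On $\{w\le d'\}$ put

$$u=a\big[w+\zeta(z/\varrho)\,(|z|^2/2-w)\big].$$

The bracket differs from $w$ by $O(\varrho)$ in $C^2$. Taking $a<1$ close to $1$ and then $\varrho$ small, we can make $u$ arbitrarily close to $w$ in $C^2$, with $\det\nabla^2u<1$. In particular, $\{u\le d\}$ is compact in the interior of $\{w\le d'\}$.

For $0<t\le d$, let $k$ and $r$ be associated with $u$ as in Section II. Then $k=\sqrt{2t/a}$ for small $t$. The radius $r$ is $|\nabla u|$ divided by the tangential second derivative of $u$. Hence

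$$c\sqrt t\le r(t,\theta)\le C\sqrt t, \tag{14}$$

with constants independent of $a$ and $\varrho$. Since $\mathcal M[k]=r(1-\det\nabla^2u)$, we can fix $a$ and $\varrho$ so that

$$0<\mathcal M[k](t,\theta)<2r(d,\theta)\qquad(0<t\le d). \tag{15}$$

**Step 2: reflection.** Let $H(\theta)=k(d,\theta)$, and define

$$p^0(t,\theta)=\begin{cases}k(t,\theta),&0\le t\le d,\\ 2H(\theta)-k(2d-t,\theta),&d\le t<2d.\end{cases}$$

Then $p^0_t>0$ for $t>0$. For $t>d$, (15) gives

$$\mathcal M[p^0](t,\theta)=2r(d,\theta)-\mathcal M[k](2d-t,\theta)>0. \tag{16}$$

Because $k$ is increasing in $t$, we also have

$$p^0(t,\theta)+p^0(t',\theta)\le2H(\theta)\qquad\text{whenever }t+t'<2d. \tag{17}$$

**Step 3: smoothing at $t=d$.** Choose $\beta>0$ so that the closed $2\beta$-neighborhood of $\{u\le d\}$ lies in $\Omega$. Across $t=d$, the functions $p^0$, $p^0_t$ and $p^0_{\theta\theta}$ are continuous, while $p^0_{tt}$ has a bounded jump. By (15) and (16), there is $c>0$ such that near $t=d$,

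$$p^0_{tt}\ge(c-p^0-p^0_{\theta\theta})(p^0_t)^4\quad\text{almost everywhere}.$$

The right side is continuous. Hence a sufficiently fine mollification in $t$ satisfies $\mathcal M>0$ there.

Splice this mollification into $p^0$ with a fixed cutoff that equals $1$ near $t=d$ and is supported in $(d/2,3d/2)$. Where the cutoff varies, the mollifications converge to $p^0$ in $C^2$. We thus obtain a smooth $p^1$ on $(0,2d)\times\mathbb T$ with

$$p^1_t>0,\qquad\mathcal M[p^1]>0,\qquad|p^1-p^0|\le\beta .$$

**Step 4: continuation to all $t$.** Let $t_0\in(3d/2,2d)$ be close to $2d$. For $t_0\le t<2d$, (14) and (3) give

$$p^1+p^1_{\theta\theta}=2r(d,\theta)-r(2d-t,\theta)>0,\qquad p^1_{tt}>0 .$$

Choose $t_0<t_1<t_2<2d$. Let $\chi(t)\ge0$ be a smooth cutoff equal to $1$ for $t\le t_1$ and to $0$ for $t\ge t_2$. Let $q(t)$ be smooth, with $q=0$ for $t\le t_0$, $q''>0$ on $(t_0,2d)$, and $q''=0$ for $t\ge2d$. Set

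$$p=\chi p^1+Mq .$$

If the constant $M$ is large, then for all $t>t_0$ we have $p_t>0$, $p_{tt}\ge0$ and $p+p_{\theta\theta}>0$. Hence $p$ is an admissible profile. With $p(0,\theta)=0$, (17) implies

$$p(t,\theta)+p(t',\theta)\le2(H(\theta)+\beta)\qquad\text{whenever }t+t'\le t_0. \tag{18}$$

**Step 5: the leakage.** Take $f$ from Theorem 1, and put $g(x)=f(-x)$. Divide $\mathbb T$ into $m$ equal arcs. If the fixed integer $m$ is large, then any choice of one angle $\theta_j$ from each arc gives

$$\{z:\ z\cdot\mathbf n_{\theta_j}\le H(\theta_j)+\beta\ \text{ for all }j\}\subset\Omega .$$

By (4), we can choose the $\theta_j$ so that the inner integral in (4) is at most $Cm$ at each of them.

Fix $j$. By Property 2, $z\cdot\mathbf n_{\theta_j}$ has the law of $X+X'$, where $X,X'$ are independent with density $|f_{\theta_j}|^2$. Extend $I$ by zero to $s\le0$. Put $Y=I(X/R,\theta_j)$ and $Y'=I(X'/R,\theta_j)$. Then

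$$\mathbb E\,e^{4\pi R^2Y}\le1+Cm .$$

By (18), the inequality $X+X'>2R(H(\theta_j)+\beta)$ forces $Y+Y'>t_0$. Markov's inequality and a union bound give

$$\varepsilon_{fg}(2R\Omega)\le m(1+Cm)^2e^{-4\pi R^2t_0}.$$

Thus the lower limit in (b) is at least $\pi t_0$. Letting $t_0\to2d$ and then $d\to D$ proves (b).

If $\Omega=-\Omega$, then $w$ is even by uniqueness, and the initial normalization is linear. The profile $p$ is then $\pi$-periodic. So $f$ can be taken even, which makes $g=f$. This proves (c) for symmetric bodies. In general $|\mathcal A_{ff}|$ is even, and therefore

$$\varepsilon_{ff}(R\Omega)\le\varepsilon_{ff}\big(R(\Omega\cap(-\Omega))\big)\le2\,\varepsilon_{ff}(R\Omega).$$

This reduces (c) to the symmetric case. ∎

### D. Theorem 3

Place the centroid of $\Omega$ at the origin, and put

$$\Psi_R(\eta)=\frac1{2\pi R^2}\log\int_{R\Omega}e^{2\pi R\,\eta\cdot z}\,|\mathcal A_{f_Rg_R}|^2\,dz .$$

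These functions are convex, their gradients lie in $\Omega$, and $\Psi_R(0)\to0$. Hence every sequence $R\to\infty$ has a subsequence along which they converge locally uniformly. Let $\Psi$ be such a limit. Applying (13) to $R\Omega$ and using the hypothesis gives $\Psi\le w^*$. Equality holds at $\eta=0$.

Let $\Gamma=\nabla w(\operatorname{int}\Omega)$. This set is open and connected, and it contains the origin. On $\Gamma$, the function $w^*$ is smooth and $\det\nabla^2w^*=1$. Moreover $w^*>h_\Omega-D$ on $\Gamma$, since the maximum defining $w^*$ is attained only at an interior point.

Suppose that $\Psi=w^*$ at some $\eta_0\in\Gamma$. On a small closed disc $B\subset\Gamma$ centered at $\eta_0$, we then have $\Psi_R\ge h_\Omega-D+c$ for some $c>0$ and all large $R$ in the subsequence.

Apply Lemma 1 to $R\Omega$ at the point $2\pi R\eta$, with $\eta\in B$ and any fixed $\gamma$. Here $\nabla^2\Psi_R=2\pi\Sigma$, and the prefactor in the lemma is $O(R^8)$. The conclusion of the lemma therefore fails for large $R$, and so must its hypothesis. Thus $\det\nabla^2\Psi_R\ge1-o(1)$ uniformly on $B$. By the arithmetic-geometric mean inequality,

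$$\operatorname{tr}\big[(\nabla^2w^*)^{-1}\,\nabla^2(\Psi_R-w^*)\big]\ge-o(1)\quad\text{on }B .$$

So $\Psi-w^*$ is a viscosity subsolution of a uniformly elliptic linear equation with smooth coefficients. It attains its maximum, zero, at the center of $B$. By the strong maximum principle [18, Ch. 4], it vanishes on $B$.

Since $\Gamma$ is connected, $\Psi=w^*$ on $\Gamma$. The tangent planes of $\Psi$ at points of $\Gamma$ give $\Psi(\eta)\ge\eta\cdot z-w(z)$ for every $\eta$ and every interior point $z$. Hence $\Psi=w^*$ everywhere, and $\Psi_R\to w^*$ without passing to a subsequence.

Now apply Proposition 2 with $N_R=2\pi R^2$ to the law of $z/R$ conditioned on $z\in R\Omega$. The function $J$ equals $w$ on $\Omega$ and $+\infty$ elsewhere. At an interior point, the tangent plane touches the graph of $w$ only at that point. Finally, $\inf_{\overline O}w=\inf_Ow$ by continuity, so the upper and lower bounds agree. ∎

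### E. Theorem 4

For $0<t<D$, let $k$ and $r$ be associated with $w$ as in Section II. Put $\varphi=k_t=1/|\nabla w|$ and $A(t)=|\{w\le t\}|$. All integrals below are over $\theta\in\mathbb T$. We have

$$T:=A'=\int r\varphi,\qquad r_t=\varphi+\varphi_{\theta\theta},\qquad\varphi_t=-r\varphi^4,$$

where the last identity is (3). Consequently $(\varphi^{-2})_t=2r\varphi$ and $(\varphi^{-3})_t=3r$. Both $\varphi^{-2}$ and $\varphi^{-3}$ tend uniformly to zero as $t\to0$, and $\int r\,\mathbf n_\theta=0$. Integrating in $t$ gives

$$\int\varphi^{-2}=2A,\qquad\int\varphi^{-3}\mathbf n_\theta=0 .$$

Proposition 1 therefore applies to $\varphi$. Also, $T^2\le\int r^2\varphi^4\int\varphi^{-2}$ by Cauchy–Schwarz. Hence

$$T'=\int(\varphi^2-\varphi_\theta^2)-\int r^2\varphi^4\le\frac{4\pi^2-T^2}{2A}. \tag{19}$$

It follows that $A\,(T^2-4\pi^2)$ is nonincreasing. This quantity tends to zero as $t\to0$, because $r\varphi$ is the reciprocal of a tangential second derivative of $w$ and so stays bounded. Thus $T\le2\pi$, and

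$$|\Omega|=\int_0^DT(t)\,dt\le2\pi D .$$

If equality holds, then $T\equiv2\pi$, and both inequalities used in (19) are equalities. For each $t$, the function $\varphi$ is then the support function of an ellipse, and $r$ is proportional to $\varphi^{-3}$. The radius of curvature of that ellipse is also proportional to $\varphi^{-3}$. Since $r$ determines a convex curve up to translation, every sublevel set $\{w\le t\}$ with $0<t<D$ is an ellipse. So is their limit $\Omega$.

The last assertion of the theorem follows from Theorem 2(b). ∎

## References

[1] M. A. Herman and T. Strohmer, "High-resolution radar via compressed sensing," *IEEE Trans. Signal Process.*, vol. 57, 2009; arXiv:0803.2257.

[2] P. M. Woodward, *Probability and Information Theory, with Applications to Radar*. Pergamon, 1953.

[3] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[4] E. H. Lieb, "Integral bounds for radar ambiguity functions and Wigner distributions," *J. Math. Phys.*, vol. 31, 1990.

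[5] F. Nicola and P. Tilli, "The Faber–Krahn inequality for the short-time Fourier transform," *Invent. Math.*, vol. 230, 2022.

[6] F. Nicola, J. L. Romero, and S. I. Trapasso, "On the existence of optimizers for time-frequency concentration problems," arXiv:2112.09675.

[7] F. Nicola, "On the concentration of the ambiguity function on centered balls," arXiv:2611.31326.

[8] M. de Gosson and F. Luef, "The multi-dimensional Hardy uncertainty principle and its interpretation in terms of the Wigner distribution; relation with the notion of symplectic capacity," arXiv:0803.0910.

[9] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, 1965.

[10] L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega, "Hardy's uncertainty principle, convexity and Schrödinger evolutions," *J. Eur. Math. Soc.*, vol. 10, 2008.

[11] S.-Y. Cheng and S.-T. Yau, "On the regularity of the Monge–Ampère equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$," *Comm. Pure Appl. Math.*, vol. 30, 1977.

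[12] A. Figalli, *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

[13] B. Brandolini, C. Nitsch, and C. Trombetti, "New isoperimetric estimates for solutions to Monge–Ampère equations," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[14] W. Chen, R. Howard, E. Lutwak, D. Yang, and G. Zhang, "A generalized affine isoperimetric inequality," *J. Geom. Anal.*, vol. 14, 2004.

[15] H. Cohn, R. Kenyon, and J. Propp, "A variational principle for domino tilings," *J. Amer. Math. Soc.*, vol. 14, 2001.

[16] R. Kenyon, A. Okounkov, and S. Sheffield, "Dimers and amoebae," *Ann. of Math.*, vol. 163, 2006.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.
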